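\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mf}{\mathbf}
\newcommand{\N}{\mathsf{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathds{1}}
\newcommand{\A}{\mf{A}}
\newcommand{\B}{\mf{B}}
\newcommand{\C}{\mf{C}}
\newcommand{\D}{\mf{D}}
\newcommand{\I}{\mf{I}}
\newcommand{\J}{\mf{J}}
\newcommand{\K}{\mf{K}}
\newcommand{\Lap}{\mf{L}}
\newcommand{\M}{\mf{M}}
\newcommand{\Q}{\mf{Q}}
\newcommand{\W}{\mf{W}}
\newcommand{\Z}{\mf{Z}}
\newcommand{\PS}{\bm{\Psi}}
\newcommand{\PH}{\bm{\Phi}}
\newcommand{\e}{\mf{e}}
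\newcommand{\q}{\mf{q}}
\newcommand{\w}{\mf{w}}
\newcommand{\x}{\mf{x}}
\newcommand{\y}{\mf{y}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Sharp Threshold for Parameter-free Distributed Optimization: the Mixed Implicit Discretization on Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies on which networks the Mixed Implicit Discretization (MID), a port-Hamiltonian algorithm for consensus optimization, is parameter-free. By this we mean that it converges for every step size and all strongly convex costs with Lipschitz gradients. The known sufficient condition holds only for regular graphs, and we show that incremental passivity of the gradients is not enough to extend it. Using convexity, we find a sharp threshold for Erd\H{o}s--R\'enyi graphs with $\N\to\infty$ agents and expected degree $(b+o(1))\log\N$. If $b>b_*=1/(2\log2-1)\approx2.59$, and also for denser graphs, MID is parameter-free with high probability. In particular, it is parameter-free on almost all graphs. If $1<b<b_*$, then with high probability a transition occurs at the step size $(1+o(1))/(\Delta-2\bar d)$, where $\Delta$ and $\bar d$ are the maximum and average degrees. Below it, MID converges for all such costs. Above it, MID diverges for some scalar quadratic costs.
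\end{abstract}

\section{Introduction}

In consensus optimization, a network of agents minimizes a sum of private costs by exchanging messages between neighbors. Most algorithms for this task have a step size whose admissible range depends on the costs and on the network. No single agent has this information, so it is valuable to know when the step size can be chosen freely.

We first recall the relevant algorithms and then the tools used to analyze them. In continuous time, proportional-integral dynamics solve the problem on connected undirected graphs \cite{wang,gharesifard}, and their convergence can be explained by passivity \cite{hatanaka}. In discrete time, explicit methods such as gradient tracking \cite{nedic} need a small step. This restriction can be avoided by solving local subproblems, as in decentralized ADMM \cite{shi}, or by adapting the step online \cite{chen25,chen26}.

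Aldana-L\'opez, Macchelli, Notarstefano, Arag\"u\'es and Sag\"u\'es \cite{mid} took a different route. They wrote the proportional-integral dynamics as a Port-Hamiltonian System (PHS) and proposed the Mixed Implicit Discretization (MID), in which each agent treats its own state implicitly and the states of its neighbors explicitly. Let $\D$ and $\A$ be the degree and adjacency matrices. By \cite[Corollary 2]{mid}, MID converges for every step size $\tau>0$ if $\D^2-\A^2\succeq\mf0$. For other graphs, the guarantees in \cite{mid} depend on the costs, either through a matrix inequality or through the bound $\tau<\mu/\|\D^2-\A^2\|$, where $\mu$ is the strong convexity constant. However, the experiments in \cite{mid} use an Erd\H{o}s--R\'enyi graph and report convergence for $\tau$ as large as $1000$. This raises the question of how far the class of parameter-free networks extends. To our knowledge, no graph violating $\D^2-\A^2\succeq\mf0$ was known to belong to it.

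Our analysis borrows several tools. The non-causal multipliers are those of O'Shea \cite{oshea}, Zames and Falb \cite{zames}, and Willems and Brockett \cite{willems}, and the continuation argument is that of Megretski and Rantzer \cite{megretski}. Integral quadratic constraints of this kind were applied to optimization algorithms in \cite{lessard}, and the framework was extended to distributed algorithms in \cite{sundararajan}. For random graphs, we use a spectral bound from \cite{lei} and the leave-one-out technique, as in \cite{abbe}. The constant $1/(2\log2-1)$ marks the density at which the maximum degree is twice the average. It is known as the threshold for outliers in the adjacency spectrum \cite{alt,tikhomirov}, although outliers play no role in our proofs.

This work makes two contributions. The first concerns arbitrary connected graphs. We show that $\D^2-\A^2\succeq\mf0$ holds exactly for regular graphs, and that this condition is optimal if the gradients are treated only as incrementally passive maps. We then give two matrix inequalities that do not involve the costs. One is necessary and the other is sufficient for a step size to work for all smooth strongly convex costs in all dimensions. The main idea is to give each agent its own multiplier, determined by a Poisson equation for the degrees.

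The second contribution is an asymptotically exact answer for a class of well-mixing graphs, which includes Erd\H{o}s--R\'enyi graphs above the connectivity threshold by a constant factor. Up to a vanishing margin, a step size works for all costs on these graphs exactly when
\[
\tau(\Delta-2\bar d)<1 .
\]
This gives the threshold stated in the abstract. These results are asymptotic, and we do not characterize all finite parameter-free graphs.

Section \ref{sec:problem} states the problem and rewrites MID as a mechanical system. Section \ref{sec:general} treats arbitrary graphs, and Section \ref{sec:random} treats random graphs. Examples are given in Section \ref{sec:examples} and conclusions in Section \ref{sec:conclusions}. The longer proofs are in the appendices.

\textbf{Notation:} We write $\one$ for the vector of ones, $\mf b_j$ for the $j$-th standard basis vector, $\ii$ for the imaginary unit, $\x^{\mathsf H}$ for the conjugate transpose and $\mf X^\dagger$ for the pseudoinverse. Norms are Euclidean unless indicated, and logarithms are natural. An $\N\times\N$ matrix $\mf X$ acts on stacked vectors in $\R^{\N m}$ as $\mf X\otimes\I_m$. Its compression to a subspace $\V$ is $\mf X_\V=\mf U^\top\mf X\mf U$, where the columns of $\mf U$ are an orthonormal basis of $\V$. For a sequence $\x[k]$, the next value is $\x^+$, and $\overline\x=(\x^++\x)/2$, $\tilde\x=\x^+-\x$. An event holds with high probability if its probability tends to one as $\N\to\infty$.

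\section{Problem statement and preliminaries}
\label{sec:problem}

\subsection{Problem statement}

Let $\G$ be a simple connected undirected graph on $\mathcal I=\{1,\dots,\N\}$, with $\N\ge2$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. We set $\mf d=[d_i]_{i\in\mathcal I}$, $\Delta=\max_id_i$, $\bar d=\one^\top\mf d/\N$, and
\[
\D=\diag(\mf d),\qquad \Lap=\D-\A,\qquad \Q=(\D+\A)/2 .
\]
The agents seek the minimizer $\bm\theta^*\in\R^m$ of $\sum_if_i(\bm\theta)$.

\begin{assumption}
\label{as:f}
There are constants $0<\mu\le L$ such that every $f_i:\R^m\to\R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}

For a common step size $\tau>0$, the MID algorithm \cite[Eq.~(22)]{mid} updates $\q_i,\mf p_i\in\R^m$ by
\begin{equation}
\label{eq:mid}
\begin{aligned}
\frac{\q_i^+-\q_i}{\tau}&=-\sum_{j\in\mathcal N_i}(\q_i^+-\q_j+\mf p_i^+-\mf p_j)-\nabla f_i\Big(\frac{\q_i^++\q_i}{2}\Big),\\
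\frac{\mf p_i^+-\mf p_i}{\tau}&=\sum_{j\in\mathcal N_i}(\q_i^+-\q_j).
\end{aligned}
\end{equation}

\begin{definition}
A step size $\tau$ is \emph{safe} for $\G$ if $\q_i[k]\to\bm\theta^*$ for all $i$, in every dimension $m$, for all costs satisfying Assumption \ref{as:f} and all initial conditions. It is \emph{unstable in dimension $m$} if there are quadratic costs on $\R^m$ satisfying Assumption \ref{as:f} for which $\q[k]$ is unbounded for almost every initial condition. The graph is \emph{parameter-free} if every $\tau>0$ is safe.
\end{definition}

Instability in dimension $m$ implies instability in all higher dimensions, by adding decoupled coordinates.

\subsection{MID as a mass-spring-damper system}

Define the mass, damping and stiffness matrices
\[
\M=\I/\tau+\Q+\tau\Q^2,\qquad \C=\Lap+\tau(\D^2-\A^2),\qquad \K=\tau\Lap^2 .
\]
Since $\Q\succeq\mf0$, we have $\M\succ\mf0$. The identity $\Lap\Q+\Q\Lap=\D^2-\A^2$ gives $\C\one=\tau\Lap\mf d$ and
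\begin{equation}
\label{eq:Z}
\Z(s):=s\M+\C+\frac{\K}{s}=\frac{\tau}{s}(\Lap+s\Q)^2+(\Lap+s\Q)+\frac{s}{\tau}\I .
\end{equation}
In particular, $\Z(2)=2(\I/\tau+\D+\tau\D^2)\succ\mf0$. Throughout, $s$ and the shift variable $z$ are related by $s=2(z-1)/(z+1)$, so that $|z|>1$ corresponds to $\re s>0$, $s\ne2$.

The following change of variables is adapted from \cite[Appendix B]{mid}. Let $f(\q)=\sum_if_i(\q_i)$, $\q^*=\one\otimes\bm\theta^*$ and $\mf g(\y)=\nabla f(\q^*+\y)-\nabla f(\q^*)$.

\begin{lemma}
\label{lem:model}
Let Assumption \ref{as:f} hold. The variables
\[
\e=\q-\q^*,\qquad \w=\Lap(\mf p-\tau\Q\q)+\C\q^*+\nabla f(\q^*)
\]
range over $\R^{\N m}\times\operatorname{range}(\Lap)$, and along \eqref{eq:mid} they satisfy
\begin{equation}
\label{eq:model}
\M\tilde\e+\C\overline\e+\overline\w+\mf g(\overline\e)=\mf0,\qquad \tilde\w=\K\overline\e .
\end{equation}
These equations determine $(\e^+,\w^+)$ uniquely from $(\e,\w)$.
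\end{lemma}
\begin{proof}
Note that $\D\x^+-\A\x=\Lap\overline\x+\Q\tilde\x$. With $\mf r=\mf p-\tau\Q\q$, the second equation of \eqref{eq:mid} therefore reads $\tilde{\mf r}=\tau\Lap\overline\q$. Substituting $\overline{\mf p}=\overline{\mf r}+\tau\Q\overline\q$ and $\tilde{\mf p}=\tau(\Lap\overline\q+\Q\tilde\q)$ in the first equation gives $\M\tilde\q+\C\overline\q+\Lap\overline{\mf r}+\nabla f(\overline\q)=\mf0$. This proves \eqref{eq:model}.

Both $\C\q^*$ and $\nabla f(\q^*)$ lie in the range of $\Lap$, so $\w$ sweeps this range as $\mf p$ varies. Finally, eliminating $\w^+$ from \eqref{eq:model} gives $\Z(2)\overline\e+\mf g(\overline\e)=2\M\e-\w$. The left side is the gradient of a strongly convex function of $\overline\e$, so there is exactly one solution.
\end{proof}

Our counterexamples use costs that are stiff in some directions and nearly flat in the others.

\begin{lemma}
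\label{lem:stiff}
Let $\V=\V_1\times\dots\times\V_\N\neq\{\mf0\}$, where each $\V_i$ is a subspace of $\R^m$. If $\det\Z_\V(s)$ has a zero with $\re s>0$, then $\tau$ is unstable in dimension $m$.
\end{lemma}
\begin{proof}
Let $f_i(\bm\theta)=\bm\theta^\top\mf H_i\bm\theta/2$, where $\mf H_i$ equals $h^{-1}\I$ on $\V_i$ and $h\I$ on $\V_i^\perp$. Let $\mf H$ be block diagonal with blocks $\mf H_i$. As $h\to\infty$,
\[
h^{-\dim\V^\perp}\det(\Z(s)+\mf H)\to\det\Z_\V(s)
\]
locally uniformly in $\re s>0$. Neither side vanishes at $s=2$. By Hurwitz's theorem, for large $h$ there are $s\neq2$ with $\re s>0$ and $\x\ne\mf0$ such that $(\Z(s)+\mf H)\x=\mf0$. Then
\begin{equation}
\label{eq:mode}
\e[k]=z^k\x,\qquad \w[k]=z^k\K\x/s
\end{equation}
solves \eqref{eq:model} with $|z|>1$. Its real or imaginary part gives a trajectory of \eqref{eq:mid} with $\q$ unbounded. The recursion is linear, so the initial conditions with bounded $\q$ form a proper subspace.
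\end{proof}

\section{Cost-independent stability on arbitrary graphs}
\label{sec:general}

\subsection{The limit of passivity}

The PHS argument uses the gradients through their monotonicity, that is, their incremental passivity. At that level of generality, \cite[Corollary 2]{mid} cannot be improved.

\begin{proposition}
\label{prop:passive}
The inequality $\D^2-\A^2\succeq\mf0$ holds if and only if $\G$ is regular. If $\G$ is not regular, then for every $\tau>0$ there are strongly monotone linear maps of $\R^2$ such that \eqref{eq:mid}, with these maps in place of the $\nabla f_i$, has an unbounded trajectory.
\end{proposition}
\begin{proof}
If $\G$ is regular, then $\D=\|\A\|\I$ and the inequality holds. Otherwise, $\Lap\mf d\ne\mf0$. Each $\mf X\in\{\D^2-\A^2,\C\}$ then satisfies $\one^\top\mf X\one=0$ and $\mf X\one\ne\mf0$. Hence $\x^\top\mf X\x<0$ for some $\x$ arbitrarily close to $\one$. This proves the first claim.

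Take such an $\x$ for $\C$, with positive entries. For real $\omega$ and $t_i$, put $y_i=x_i(1+\ii\omega t_i)$. As $\omega\to0$,
\[
\re\big(y_i^{\mathsf H}(\Z(\ii\omega)\y)_i\big)=x_i(\C\x)_i+\sum_jK_{ij}x_ix_j(t_j-t_i)+O(\omega^2).
\]
The sum defines a symmetric linear map of $[t_i]_{i\in\mathcal I}$ which annihilates $\one$ and is close to $\K$. Its range is therefore $\one^\perp$. Thus we can choose the $t_i$ so that every right side equals $\x^\top\C\x/\N+O(\omega^2)$.

For small $\omega\ne0$, and $s$ close to $\ii\omega$ with $\re s>0$, the numbers $h_i=-(\Z(s)\y)_i/y_i$ then have positive real parts. Multiplication by $h_i$ is a strongly monotone linear map of $\mathbb C\cong\R^2$. For these maps, \eqref{eq:mode} with $\y$ in place of $\x$ is an unbounded trajectory.
\end{proof}

\subsection{Beyond regular graphs}

The maps in Proposition \ref{prop:passive} need not be gradients. For gradients, the relevant object is the unique solution $\bm\psi\in\R^\N$ of the Poisson equation
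\begin{equation}
\label{eq:psi}
\Lap\bm\psi=\mf d-\bar d\one,\qquad \mf d^\top\bm\psi=0 .
\end{equation}
Informally, agent $i$ lags by $\psi_i$ iterations in a slow collective oscillation. With $\PS=\diag(\bm\psi)$, define the corrected damping matrix
\begin{equation}
\label{eq:B}
\B=\C-\PS\K-\K\PS .
\end{equation}
Since $\K\bm\psi=\tau\Lap\mf d=\C\one$, we have $\B\one=\mf0$. This removes the reason why $\C$ is indefinite on every irregular graph.

\begin{theorem}
\label{th:necessary}
If $\B$ is not positive semi-definite, then $\tau$ is unstable in dimension $2$. In particular, every parameter-free graph satisfies $\max_i\psi_i<1/2$.
\end{theorem}

The proof is given in Appendix \ref{ap:necessary}. The next result goes in the opposite direction.

\begin{theorem}
\label{th:sufficient}
Suppose that there are a real diagonal matrix $\PH$ and a number $\gamma\ge\frac14+\|\PH\|$ such that, for all $\omega\in\R$,
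\begin{equation}
\label{eq:S}
\mf S(\omega):=(\C-\PH\K-\K\PH)+\ii\omega(\C\PH-\PH\C)+\omega^2(\PH\M+\M\PH+\gamma\C)\succeq\mf0 .
\end{equation}
Then $\tau$ is safe. The convergence is geometric, at a rate which may depend on $\G$, $\tau$ and the costs.
\end{theorem}

The proof is given in Appendix \ref{ap:sufficient}. For regular graphs, $\PH=\mf0$ recovers \cite[Corollary 2]{mid}. In general, $\mf S(0)\succeq\mf0$ forces $\mf S(0)\one=\mf0$, so $\PH=\PS+c\I$ for some scalar $c$. Then $\mf S(0)=\B-2c\K$, which links the two theorems.

\section{Parameter-free optimization on random graphs}
\label{sec:random}

\subsection{Well-mixing graphs}

The $i$-th equation in \eqref{eq:psi} reads
\begin{equation}
\label{eq:local}
\psi_i=1-\frac{\bar d}{d_i}+\frac1{d_i}\sum_{j\in\mathcal N_i}\psi_j .
\end{equation}
When the last term is negligible, the condition $\psi_i<1/2$ becomes $d_i<2\bar d$. This motivates the following class of networks.

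\begin{assumption}
\label{as:mix}
A sequence of connected graphs with $\N\to\infty$ satisfies:
\begin{enumerate}
\item $a\le d_i/\bar d\le1/a$ for all $i$ and a fixed $a\in(0,1]$.
\item $\|\A/\bar d-\one\one^\top/\N\|\to0$.
\item $\max_i|\psi_i-1+\bar d/d_i|\to0$.
\end{enumerate}
\end{assumption}

\begin{remark}
\label{rem:dense}
If $\bar d/\N$ is bounded away from zero, item 3 follows from items 1 and 2. Indeed, these give $\|\mf d-\bar d\one\|=o(\bar d\sqrt\N)$ and $\Lap\succeq(a\bar d/2)\I$ on $\one^\perp$. Hence $\bm\xi=\Lap^\dagger\mf d$ has norm $o(\sqrt\N)$, and so does $\bm\psi=\bm\xi-(\mf d^\top\bm\xi)\one/(\N\bar d)$. By the Cauchy--Schwarz inequality, the last term in \eqref{eq:local} is $o(1)$.
\end{remark}

\begin{theorem}
\label{th:mix}
Let Assumption \ref{as:mix} hold, fix $\varepsilon>0$, and define
\[
\kappa(\tau)=\frac{1-\tau(\Delta-2\bar d)}{1+\tau\bar d}.
\]
For all sufficiently large $\N$, the following statements hold simultaneously for all $\tau>0$.
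\begin{enumerate}
\item If $\kappa(\tau)\ge\varepsilon$, then $\tau$ is safe.
\item If $\kappa(\tau)\le-\varepsilon$, then $\tau$ is unstable in dimension $1$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{ap:mix}. In item 2, one agent of maximum degree has the cost $h\theta^2/2$ and all others have the cost $\theta^2/(2h)$, where $h$ is large depending on $\G$ and $\tau$.

\subsection{The Erd\H{o}s--R\'enyi threshold}

Let $G(\N,p)$ be the random graph whose edges are present independently with probability $p=p(\N)$. Set
\[
\varphi(r)=r\log r-r+1,\qquad b_*=\frac1{\varphi(2)}=\frac{1}{2\log2-1}.
\]

\begin{theorem}
\label{th:er}
Let $\G=G(\N,p)$ with $\N p/\log\N\to b\in(1,\infty]$. Then $\G$ is connected with high probability, and the following hold.
\begin{enumerate}
\item If $b>b_*$, then $\G$ is parameter-free with high probability.
\item If $b<b_*$, let $\rho>2$ solve $\varphi(\rho)=1/b$ and set
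\[
\tau_c=\frac{1}{(\rho-2)\N p}.
\]
Then $\tau_c(\Delta-2\bar d)\to1$ in probability. For each $\varepsilon\in(0,1)$, with high probability every $\tau\le(1-\varepsilon)\tau_c$ is safe and every $\tau\ge(1+\varepsilon)\tau_c$ is unstable in dimension $1$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{ap:er}.

\begin{remark}
Taking $p=1/2$ shows that the fraction of labeled graphs on $\N$ vertices that are parameter-free tends to one. The fraction covered by \cite[Corollary 2]{mid} tends to zero, since those graphs are regular. In item 2, the critical step has order $1/\log\N$ and does not depend on the costs. In comparison, the bound of \cite[Corollary 3]{mid} is at most $\mu/(\Delta^2-\Delta)=O(\mu/\log^2\N)$.
\end{remark}

\section{Examples}
\label{sec:examples}

The factor two can be seen directly in the following network.

\begin{example}[A regular network with a hub]
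Join a hub to all $n$ vertices of an $r$-regular graph. Let $m=1$, let $\V$ consist of the vectors vanishing at the hub, and let $\x$ be the indicator of the other $n$ agents. The plane spanned by $\x$ and $\one$ is invariant under $\A$ and $\D$. Hence $\x$ is a common eigenvector of the compressions of $\M,\C,\K$ to $\V$. The eigenvalues for $\M$ and $\K$ are positive, while
\[
\x^\top\C\x=n+\tau\big(n(r+1)^2-nr^2-n^2\big)=n\big(1-\tau(n-2r-1)\big).
\]
By Lemma \ref{lem:stiff}, $\tau$ is unstable whenever $\tau(n-2r-1)>1$.

For $n=2$ and $r=0$, the graph is the path on three vertices, and every $\tau>1$ is unstable. Here $\bm\psi=[-1,1,-1]^\top/6$ and $\B=\Lap+\frac{2\tau}3\mf v\mf v^\top\succeq\mf0$, with $\mf v=[1,0,-1]^\top$. Thus the necessary condition of Theorem \ref{th:necessary} is not sufficient on all graphs.
\end{example}

\begin{example}[A random network with a server]
Fix $p\in(0,1)$. By Theorem \ref{th:er}, $G(\N,p)$ is parameter-free with high probability. Now add a server adjacent to all agents. The new edges change $\A$ by $\sqrt\N$ in norm, so Assumption \ref{as:mix} persists by Remark \ref{rem:dense}, and $\Delta/\bar d\to1/p$. By Theorem \ref{th:mix}, with high probability the network remains parameter-free if $p>1/2$. If $p<1/2$, it acquires the critical step $(1+o(1))/((1-2p)\N)$. For the density $p=0.4$ used in \cite{mid}, this is $(5+o(1))/\N$.
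\end{example}

\begin{example}[Bipartite networks]
A connected bipartite graph is parameter-free only if it is regular. Indeed, $\D^2-\A^2$ is block diagonal with respect to the two sides. If the graph is irregular, one block is not positive semi-definite. Let $\V$ consist of the vectors supported on that side, and let $\mf E_\pm=(\D^2\pm\A^2)_\V$. Since $(\D\A+\A\D)_\V=\mf0$,
\[
\Z_\V(s)/\tau\to(s/4+1/s)\mf E_++\mf E_-\qquad\text{as }\tau\to\infty .
\]
As $\mf E_+\succ\mf0$, the matrix $\lambda\mf E_++\mf E_-$ is singular for some $\lambda>0$. The roots of $s/4+1/s=\lambda$ have positive real parts. By Hurwitz's theorem and Lemma \ref{lem:stiff}, all large $\tau$ are unstable. In particular, no tree with $\N\ge3$ is parameter-free.
\end{example}

\section{Conclusions}
\label{sec:conclusions}

Incremental passivity alone makes MID parameter-free only on regular graphs, while convexity makes it parameter-free on almost all graphs. On large well-mixing networks, the property is lost when one agent has more than twice the average degree, up to a vanishing margin. For Erd\H{o}s--R\'enyi graphs, this gives a sharp threshold at expected degree $\log\N/(2\log2-1)$, together with the critical step size between the connectivity threshold and this one. The case $b=b_*$ and an exact criterion for every finite graph remain open.

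\appendix

\section{Proof of Theorem \ref{th:necessary}}
\label{ap:necessary}

Let $\mf u=\one/\sqrt\N$ and $\sigma=\bar d(1+\tau\bar d)$. A subscript $\sigma$ denotes division by $\sigma$, as in $\K_\sigma=\K/\sigma$. The following lemma is uniform in the graph, because it is also needed in Appendix \ref{ap:mix}.

\begin{lemma}
\label{lem:root}
For every $\Gamma\ge1$ there is $\eta_0>0$, depending only on $\Gamma$, with the following property. Suppose that $\M_\sigma,\C_\sigma,\K_\sigma,\PS$ have norms at most $\Gamma$, and let $0<\eta\le\eta_0$. Suppose that $\V=\V_1\times\dots\times\V_\N$ is the direct sum of a subspace $\V'$ and the line spanned by $\mf v=\mf u\otimes\mf b_1+\eta\x$, where
\begin{gather}
\|\x\|\le\Gamma,\qquad \x^\top\K_\sigma\x\ge1/\Gamma,\qquad \x^\top\B_\sigma\x\le-1/\Gamma,\label{eq:h1}\\
\y^\top\K_\sigma\y\ge\|\y\|^2/\Gamma,\qquad |\y^\top\K_\sigma\x|\le\Gamma\eta\|\y\|\qquad\text{for all }\y\in\V'.\label{eq:h2}
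\end{gather}
Then $\tau$ is unstable in dimension $m$.
\end{lemma}
\begin{proof}
All implied constants depend only on $\Gamma$. Consider
\[
\mf P(s)=\frac s\sigma(\I-s\PS)\Z(s)(\I-s\PS)=\K_\sigma+s\B_\sigma+s^2\mf P_2+s^3\mf P_3+s^4\mf P_4 .
\]
Its coefficients are real symmetric matrices of norm $O(1)$. By \eqref{eq:psi} and $\Q\one=\mf d$,
\[
(\Lap+s\Q)(\one-s\bm\psi)=s\bar d\one-s^2\Q\bm\psi,\qquad \one^\top\Q\bm\psi=0 .
\]
Inserting this in \eqref{eq:Z} and comparing coefficients gives
\begin{equation}
\label{eq:coeff}
\mf u^\top\mf P_2\mf u=\frac{\tau\bar d^2+\bar d+1/\tau}{\sigma}\ge1,\qquad
\mf u^\top\mf P_3\mf u=-\frac{\bar d+2/\tau}{\N\sigma}\,\one^\top\bm\psi\ge0 .
\end{equation}
The last inequality holds because $-\bar d\,\one^\top\bm\psi=\bm\psi^\top\Lap\bm\psi$.

Let $s=\eta\zeta$ with $\zeta=O(1)$. By \eqref{eq:h2}, the compression of $\mf P(s)$ to $\V'$ has an inverse of norm $O(1)$ for small $\eta$. Since $\K\one=\B\one=\mf0$, we also have $\y^\top\mf P(s)\mf v=O(\eta^2)\|\y\|$ for $\y\in\V'$. The Schur complement of the $\V'$ block is therefore an analytic scalar function
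\[
F(s)=\mf v^\top\mf P(s)\mf v+O(\eta^4)=\eta^2\Big(c_0+c_2\zeta^2+\eta\zeta(c_1+c_3\zeta^2)+O(\eta^2)\Big).
\]
Here $c_0=\x^\top\K_\sigma\x$, $c_1=\x^\top\B_\sigma\x$, $c_2=\mf v^\top\mf P_2\mf v$ and $c_3=\mf v^\top\mf P_3\mf v$ are real and $O(1)$. By \eqref{eq:coeff}, $c_2\ge1/2$ and $c_3\ge-O(\eta)$.

By Rouch\'e's theorem, $F(\eta\zeta)$ has a zero within $O(\eta)$ of $\zeta_0=\ii\sqrt{c_0/c_2}$. Substituting it in the expansion gives
\[
\zeta=\zeta_0+\frac{\eta}{2c_2}\Big(-c_1+\frac{c_0c_3}{c_2}\Big)+O(\eta^2).
\]
Since $c_1\le-1/\Gamma$, this zero has positive real part for small $\eta$, and $\mf P_\V(s)$ is singular there. The matrix $\I-s\PS$ is invertible and acts as a scalar on each $\V_i$. Hence $\Z_\V(s)$ is singular too, and Lemma \ref{lem:stiff} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:necessary}]
Choose $\mf a\in\R^\N$ with $\mf a^\top\B\mf a<0$. It is not a multiple of $\one$, so $\mf a^\top\K\mf a>0$. Let $m=2$ and $\x=\mf a\otimes\mf b_2$, and let $\V_i$ be spanned by $[1,\eta\sqrt\N a_i]^\top$. The elements of $\V$ are
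\[
\y=\mf t\otimes\mf b_1+\eta\sqrt\N\,(\diag(\mf a)\mf t)\otimes\mf b_2,\qquad \mf t\in\R^\N .
\]
The choice $\mf t=\mf u$ gives $\mf v$. Let $\V'$ correspond to $\mf t\perp\one$. Then
\[
\y^\top\K\y\ge\mf t^\top\K\mf t,\qquad \y^\top\K\x=\eta\sqrt\N\,\mf t^\top\diag(\mf a)\K\mf a .
\]
Since $\K$ is positive definite on $\one^\perp$, the bounds in Lemma \ref{lem:root} hold with a constant $\Gamma$ independent of $\eta\in(0,1]$. Taking $\eta$ small proves the first claim. The second follows from
\[
B_{ii}=d_i\Big(1+\tau\big(d_i-1-2\psi_i(d_i+1)\big)\Big),
\]
which is negative for large $\tau$ if $\psi_i\ge1/2$.
\end{proof}

\section{Proof of Theorem \ref{th:sufficient}}
\label{ap:sufficient}

Sequences on $k\ge0$ are extended by zero to negative times. For sequences, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell^2$, and $\|\cdot\|_k$ is the norm of the restriction to $\{0,\dots,k\}$. A hat denotes the Fourier transform. We first construct the multiplier.

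\begin{lemma}
\label{lem:multiplier}
Under the hypothesis of Theorem \ref{th:sufficient}, there is a diagonal transfer matrix $\W$ with entries
\begin{equation}
\label{eq:zf}
W_i(z)=1+\sum_{j\in\mathbb Z}c_{ij}(1-z^j),\qquad c_{ij}\ge0,\quad\sum_jc_{ij}<\infty,
\end{equation}
such that the Hermitian part of $\W\Z$ is positive semi-definite for $|z|=1$, $z\ne\pm1$.
\end{lemma}
\begin{proof}
Let $R=\|\PH\|$. Since $\gamma\ge1/4+R$, there is $\beta\in(0,2]$ with $\gamma=(1+2R\beta)/\beta^2$. Set
\[
\chi(s)=\frac{\beta s}{\beta+s},\qquad \W=\I+(R\I-\PH)\chi(s)+(R\I+\PH)\chi(-s).
\]
The function
\[
1-\frac{\chi(s)}\beta=\frac{\beta(1+z^{-1})}{(2+\beta)-(2-\beta)z^{-1}}
\]
is a power series in $z^{-1}$ with nonnegative coefficients summing to one. Replacing $s$ by $-s$ replaces $z$ by $z^{-1}$. As $R\I\pm\PH\succeq\mf0$, this proves \eqref{eq:zf}.

For $s=\ii\omega$, put $t=\beta^2/(\beta^2+\omega^2)$. Then $\chi(\pm\ii\omega)=\beta(1-t)\pm\ii\omega t$, and
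\[
\W=t\big((1+\gamma\omega^2)\I-2\ii\omega\PH\big),\qquad \Z=\C+\ii(\omega\M-\K/\omega).
\]
The Hermitian part of the product is $t\,\mf S(\omega)$.
\end{proof}

Fix costs satisfying Assumption \ref{as:f}, and choose $h\ge L$ with $\C+h\I\succ\mf0$. On the state space $\R^{\N m}\times\operatorname{range}(\Lap)$, consider the linear system
\begin{equation}
\label{eq:linear}
\M\tilde\e+(\C+h\I)\overline\e+\overline\w=\mf v,\qquad \tilde\w=\K\overline\e,
\end{equation}
with input $\mf v$ and output $\y=\overline\e$. System \eqref{eq:model} is obtained with the feedback $\mf v=\mf n(\y):=h\y-\mf g(\y)$, which satisfies $\|\mf n(\y)\|\le2h\|\y\|$.

\begin{lemma}
\label{lem:linear}
System \eqref{eq:linear} is exponentially stable.
\end{lemma}
\begin{proof}
Let $(\e,\w)$ be an eigenvector of the unforced system with eigenvalue $z$, where $|z|\ge1$. If $z=-1$, the equations give $\e=\w=\mf0$. If $z=1$, then $\Lap\e=\mf0$ and $(\C+h\I)\e+\w=\mf0$. Since $\e^{\mathsf H}\w=0$, again $\e=\w=\mf0$. Otherwise, $\re s\ge0$, $\w=\K\e/s$ and $(\Z(s)+h\I)\e=\mf0$. The last matrix has positive definite Hermitian part, so $\e=\w=\mf0$. Each case is a contradiction.
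\end{proof}

Thus the input-output map $\mf T$ of \eqref{eq:linear}, with zero initial state, is causal and bounded on $\ell^2$. Its transfer function is $(\Z+h\I)^{-1}$.

\begin{lemma}
\label{lem:apriori}
There is a constant $\Gamma$ such that $\|\y\|\le\Gamma\|\y-\lambda\mf T\mf n(\y)\|$ for all $\y\in\ell^2$ and $\lambda\in[0,1]$.
\end{lemma}
\begin{proof}
Let $\mf r=\y-\lambda\mf T\mf n(\y)$ and $\mf g_\lambda=(1-\lambda)h\y+\lambda\mf g(\y)$, so that $\|\mf g_\lambda\|\le h\|\y\|$. We have $\mf g_{\lambda,i}[k]=\nabla F_i(\y_i[k])$, where $F_i$ is $\mu$-strongly convex and $0\le F_i(\bm\theta)\le h\|\bm\theta\|^2/2$. For every integer $j$, convexity gives
\[
\sum_{k\in\mathbb Z}(\y_i[k]-\y_i[k+j])^\top\mf g_{\lambda,i}[k]\ge\sum_{k\in\mathbb Z}\big(F_i(\y_i[k])-F_i(\y_i[k+j])\big)=0 .
\]
This is the step that fails for general monotone maps. Together with \eqref{eq:zf}, it yields
\begin{equation}
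\label{eq:positive}
\langle\y,\W\mf g_\lambda\rangle\ge\langle\y,\mf g_\lambda\rangle\ge\mu\|\y\|^2 .
\end{equation}
On the other hand, $(\Z+h\I)(\hat\y-\hat{\mf r})=h\hat\y-\hat{\mf g}_\lambda$, that is, $\Z(\hat\y-\hat{\mf r})=h\hat{\mf r}-\hat{\mf g}_\lambda$. Lemma \ref{lem:multiplier} and Parseval's identity give $\langle\y-\mf r,\W(h\mf r-\mf g_\lambda)\rangle\ge0$. Combining this with \eqref{eq:positive},
\[
\mu\|\y\|^2\le h\|\W\|\big(2\|\mf r\|\|\y\|+\|\mf r\|^2\big),
\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sufficient}]
We use continuation in $\lambda$, following \cite{megretski}. For any sequence $\mf r$ and $\lambda\in[0,1]$, the equation $\y-\lambda\mf T\mf n(\y)=\mf r$ has a unique solution, which depends causally on $\mf r$. Indeed, $\mf T$ has feedthrough $(\Z(2)+h\I)^{-1}$. At time $k$, the equation therefore prescribes the value of $\Z(2)\y[k]+\mf g_\lambda[k]$, which is the gradient of a strongly convex function of $\y[k]$.

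Call $\lambda$ good if $\mf r\in\ell^2$ implies $\y\in\ell^2$. Clearly $0$ is good. If $\lambda$ is good, truncating $\mf r$ after time $k$ and applying Lemma \ref{lem:apriori} shows that
\[
\|\y\|_k\le\Gamma\|\y-\lambda\mf T\mf n(\y)\|_k
\]
for every sequence $\y$ and every $k$. For $\lambda'\in[0,1]$ with $|\lambda'-\lambda|\le1/(4h\Gamma\|\mf T\|)$, it follows that $\|\y\|_k\le2\Gamma\|\y-\lambda'\mf T\mf n(\y)\|_k$. So $\lambda'$ is good, and finitely many steps show that $1$ is good.

Now let $\x=(\e,\w)$ be a trajectory of \eqref{eq:model}, and $\y=\overline\e$. Then $\y-\mf T\mf n(\y)$ is the free response of \eqref{eq:linear}, whose norm is $O(\|\x[0]\|)$. Hence $\y$ and $\mf n(\y)$ have norms $O(\|\x[0]\|)$. By Lemma \ref{lem:linear},
\[
\sum_{k\ge0}\|\x[k]\|^2\le\Gamma'\|\x[0]\|^2,
\]
with $\Gamma'$ independent of the trajectory. Applying this from time $k$ onward, the tails $E_k=\sum_{j\ge k}\|\x[j]\|^2$ satisfy $E_{k+1}\le(1-1/\Gamma')E_k$. Therefore $\e[k]\to\mf0$ geometrically.
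\end{proof}

\section{Proof of Theorem \ref{th:mix}}
\label{ap:mix}

We keep the notation of Appendix \ref{ap:necessary}. Let $\D_0,\A_0,\Lap_0,\Q_0$ be $\D,\A,\Lap,\Q$ divided by $\bar d$, and set
\[
\J=\mf u\mf u^\top,\qquad \alpha=\frac{\tau\bar d}{1+\tau\bar d}\in(0,1).
\]
Then $\kappa(\tau)=1-\alpha(\Delta/\bar d-1)$, and
\begin{gather*}
\C_\sigma=(1-\alpha)\Lap_0+\alpha(\D_0^2-\A_0^2),\qquad \K_\sigma=\alpha\Lap_0^2,\\
\M':=\alpha\M_\sigma=(1-\alpha)^2\I+\alpha(1-\alpha)\Q_0+\alpha^2\Q_0^2 .
\end{gather*}
These three matrices and $\PS$ are bounded uniformly in $\N$ and $\tau$.

Write $\mf X\approx\mf Y$ if $\|\mf X-\mf Y\|\to0$ uniformly in $\tau$. Assumption \ref{as:mix} gives $\A_0\approx\J$ and $\PS\approx\I-\D_0^{-1}$. Hence $\D_0\mf u=\Q_0\mf u=\A_0\mf u\approx\mf u$ and $\PS\mf u\approx\mf0$. It follows that
\begin{equation}
\label{eq:approx}
\begin{aligned}
\Lap_0^2&\approx\D_0^2-\J, & \C_\sigma&\approx(1-\alpha)\D_0+\alpha\D_0^2-\J,\\
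\C_\sigma\PS-\PS\C_\sigma&\approx\mf0, & \B_\sigma&\approx\D_0\big(\I-\alpha(\D_0-\I)\big)-\J .
\end{aligned}
\end{equation}
All inequalities below hold for $\N$ large, independently of $\tau$.

\subsection{Safe step sizes}

Suppose that $\kappa(\tau)\ge\varepsilon$. We apply Theorem \ref{th:sufficient} with
\[
\PH=\PS+\frac c\alpha\I,\qquad c=\frac{a^3\varepsilon}{32},\qquad \gamma=\frac{\gamma_0}{\alpha^2},
\]
where the constant $\gamma_0\ge1/4+\|\PS\|+c$ is chosen below. This ensures $\gamma\ge1/4+\|\PH\|$. Write $\mf S(\omega)/\sigma=\mf S_0+\ii\omega\mf S_1+\omega^2\mf S_2$.

First, $\mf S_0=\B_\sigma-2c\Lap_0^2$ annihilates $\mf u$. The diagonal entries of $\D_0(\I-\alpha(\D_0-\I))$ are at least $a\varepsilon$, and $2c\|\Lap_0\|^2\le8c/a^2=a\varepsilon/4$. By \eqref{eq:approx},
\[
\mf S_0\succeq\frac{a\varepsilon}2(\I-\J).
\]

Second,
\[
\alpha^2\mf S_2=2c\M'+\alpha(\PS\M'+\M'\PS)+\gamma_0\C_\sigma .
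\]
The first two terms are bounded, and $\C_\sigma\succeq(a^2/2)\I$ on $\mf u^\perp$. Fix $\gamma_0$, independently of $\N$ and $\tau$, so large that $\alpha^2\mf S_2\succeq2c\I$ on $\mf u^\perp$. We have $\M'\mf u\approx(1-\alpha+\alpha^2)\mf u$, $\PS\mf u\approx\mf0$ and $\C_\sigma\mf u\approx\mf0$. Consequently,
\[
\alpha^2\mf S_2\mf u\approx2c(1-\alpha+\alpha^2)\mf u .
\]
Since $1-\alpha+\alpha^2\ge3/4$, we obtain $\alpha^2\mf S_2\succeq c\I$, and thus $\mf S_2\succeq c\I$.

Third, $\mf S_1=\C_\sigma\PS-\PS\C_\sigma\approx\mf0$ and $\mf u^\top\mf S_1\mf u=0$. For $\x\in\mathbb C^\N$ and $\x_\perp=(\I-\J)\x$, these three facts give
\[
\frac1\sigma\x^{\mathsf H}\mf S(\omega)\x\ge\frac{a\varepsilon}2\|\x_\perp\|^2-2\|\mf S_1\||\omega|\|\x_\perp\|\|\x\|+c\,\omega^2\|\x\|^2 .
\]
The right side is nonnegative once $\|\mf S_1\|^2\le ca\varepsilon/2$. Hence \eqref{eq:S} holds and $\tau$ is safe.

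\subsection{Unstable step sizes}

Suppose that $\kappa(\tau)\le-\varepsilon$. Then $\alpha\Delta/\bar d\ge1$, so $\alpha\ge a$. Thus $\M_\sigma$ is uniformly bounded, and $\K_\sigma\succeq(a^3/2)\I$ on $\mf u^\perp$. Let $j$ be an agent of degree $\Delta$. We apply Lemma \ref{lem:root} with
\[
m=1,\qquad \eta=\N^{-1/2},\qquad \V=\{\y:y_j=0\},\qquad \V'=\V\cap\mf u^\perp .
\]
Let $\x$ minimize $\x^\top\K_\sigma\x$ subject to $x_j=-1$ and $\x\perp\mf u$. Then $\mf u+\eta\x\in\V\setminus\V'$, so this vector and $\V'$ span $\V$. Minimality gives $\y^\top\K_\sigma\x=0$ for $\y\in\V'$. Therefore \eqref{eq:h2} holds.

We claim that $\x\approx-\mf b_j$. The vector $\x'=(\one-\N\mf b_j)/(\N-1)$ satisfies the same constraints as $\x$, and $\x'\approx-\mf b_j$. By \eqref{eq:approx}, $\K_\sigma\x'\approx-\alpha(\Delta/\bar d)^2\mf b_j$, and $\mf b_j$ is orthogonal to $\V'$. For $\y=\x-\x'\in\V'$, we get
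\[
\frac{a^3}2\|\y\|^2\le\y^\top\K_\sigma\y=-\y^\top\K_\sigma\x'=o(1)\|\y\|,
\]
which proves the claim. Using \eqref{eq:approx} once more,
\[
\x^\top\B_\sigma\x=\frac{\Delta}{\bar d}\kappa(\tau)+o(1)\le-\frac\varepsilon2 .
\]
Also $1\le\|\x\|\le2$ and $\x^\top\K_\sigma\x\ge a^3/2$. Hence the bounds in Lemma \ref{lem:root} hold with $\Gamma$ independent of $\N$ and $\tau$. Since $\eta\to0$, the step size is unstable for large $\N$. \qed

\section{Proof of Theorem \ref{th:er}}
\label{ap:er}

Set $\nu=\N p$. Let $\rho\in[1,3)$ solve $\varphi(\rho)=1/b$, with $\rho=1$ if $b=\infty$. We use the following special case of \cite[Theorem 5.2]{lei}.

\begin{proposition}
\label{prop:lei}
There is an absolute constant $C_0$ such that, if $\N p\ge\log\N$, the adjacency matrix of $G(\N,p)$ satisfies $\|\A-\mathbb E\A\|\le C_0\sqrt{\N p}$ with probability at least $1-1/\N$.
\end{proposition}

Since $\mathbb E\A=p\one\one^\top-p\I$, this gives $\bar d/\nu\to1$ in probability. The next facts are standard, and we include the short argument.

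\begin{lemma}
\label{lem:degrees}
There is $a_0>0$ such that $\min_id_i\ge a_0\nu$ with high probability. Moreover, $\Delta/\nu\to\rho$ in probability.
\end{lemma}
\begin{proof}
By the Chernoff bounds, the probabilities of $d_i\le r\nu$ for fixed $r\in(0,1)$, and of $d_i\ge r\nu$ for fixed $r>1$, are at most $\exp(-(\varphi(r)+o(1))\nu)$. Since $\varphi(0^+)=1>1/b$, union bounds give the first claim and the upper bound on $\Delta$.

If $b=\infty$, the lower bound follows from $\Delta\ge\bar d$. Otherwise, fix $r\in(1,\rho)$ and a set of $\lfloor\N/\log\N\rfloor$ vertices. Their numbers of neighbors outside the set are independent binomial variables with mean $(1+o(1))\nu$. By Stirling's formula, each equals $\lceil r\nu\rceil$ with probability $\N^{-b\varphi(r)+o(1)}$. As $b\varphi(r)<1$, with high probability at least one of them does.
\end{proof}

Thus, for a constant $C_1$, the event
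\[
\mathcal E=\big\{\|\A-p\one\one^\top\|\le C_1\sqrt\nu,\quad a_0\nu\le d_i\le3\nu\ \text{ for all }i\big\}
\]
has high probability. On $\mathcal E$, for large $\N$, we have $\Lap\succeq(a_0\nu/2)\I$ on $\one^\perp$, so the graph is connected. Items 1 and 2 of Assumption \ref{as:mix} also hold. Item 3 needs an entrywise estimate.

\begin{lemma}
\label{lem:loo}
We have $\max_i|\psi_i-1+\bar d/d_i|\to0$ in probability.
\end{lemma}
\begin{proof}
Let $\Lap^{(i)}$ and $\mf d^{(i)}$ be the Laplacian and degree vector of the graph $\G-i$ obtained by deleting agent $i$. Define
\[
\bm\xi=\Lap^\dagger\mf d,\qquad \bm\xi^{(i)}=(\Lap^{(i)})^\dagger\mf d^{(i)},\qquad R=1+\|\bm\xi\|_\infty,\qquad R_i=1+\|\bm\xi^{(i)}\|_\infty .
\]

First, we derive deterministic bounds on $\mathcal E$. The adjacency matrix of $\G-i$ is a principal submatrix of $\A$, and each degree drops by at most one. So $\Lap^{(i)}\succeq(a_0\nu/2)\I$ on $\one^\perp$ as well. Both $\mf d$ and $\mf d^{(i)}$ are within $C_1\sqrt{\nu\N}$ of a constant vector. Therefore
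\begin{equation}
\label{eq:l2}
\|\bm\xi\|,\ \|\bm\xi^{(i)}\|\le\delta\sqrt\N,\qquad \delta=\frac{2C_1}{a_0\sqrt\nu}\to0 .
\end{equation}
In particular, $\bm\psi=\bm\xi-(\mf d^\top\bm\xi)\one/(\N\bar d)$ differs from $\bm\xi$ by $o(1)$ in each entry. It suffices to prove the claim for $\bm\xi$.

Second, we compare $\bm\xi$ with $\bm\xi^{(i)}$, still on $\mathcal E$. Let $\zeta_j=\xi_j-\xi_j^{(i)}$ for $j\ne i$. Subtracting the two Poisson equations gives
\[
(\Lap^{(i)}\bm\zeta)_j=A_{ij}(1+\xi_i-\xi_j)+c_i,
\]
where $c_i$ does not depend on $j$. Thus $\Lap^{(i)}\bm\zeta$ is the projection onto $\one^\perp$ of a vector of norm at most $2R\sqrt{d_i}$. Also $\one^\top\bm\zeta=-\xi_i$. Hence
\[
\|\bm\zeta\|\le\frac{4R\sqrt{d_i}}{a_0\nu}+\frac R{\sqrt{\N-1}}=O(R/\sqrt\nu).
\]
For large $\N$, uniformly in $i$, it follows that
\begin{equation}
\label{eq:compare}
R_i\le2R,\qquad \Big|\sum_{j\ne i}A_{ij}\xi_j\Big|\le\sum_{j\ne i}A_{ij}|\xi_j^{(i)}|+O(R).
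\end{equation}

Third, we use independence. The numbers $v_j=|\xi^{(i)}_j|/R_i\in[0,1]$ are determined by $\G-i$, so they are independent of the edges at $i$. The event $\sum_jv_j\le\delta\N$ is also determined by $\G-i$, and it contains $\mathcal E$ by \eqref{eq:l2}. On this event, with $\lambda=\log(1/\delta)$,
\[
\mathbb E\Big[\exp\Big(\lambda\sum_jA_{ij}v_j\Big)\,\Big|\,\G-i\Big]\le\exp\Big(p\sum_j(e^{\lambda v_j}-1)\Big)\le\exp(pe^\lambda\delta\N)=e^\nu .
\]
By Markov's inequality, the probability that $\mathcal E$ holds and $\sum_jA_{ij}v_j\ge3\nu/\lambda$ is at most $e^{-2\nu}\le\N^{-2}$. A union bound over $i$, together with \eqref{eq:compare}, shows that with high probability
\[
\max_i\Big|\xi_i-1+\frac{\bar d}{d_i}\Big|=\max_i\frac1{d_i}\Big|\sum_jA_{ij}\xi_j\Big|=O\Big(\frac1\lambda+\frac1\nu\Big)R .
\]
Since $\lambda\to\infty$ and $\bar d/d_i=O(1)$, this first gives $R=O(1)$ and then proves the lemma.
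\end{proof}

\begin{proof}[Proof of Theorem \ref{th:er}]
By the preceding results, there are sets $\mathcal F_\N$ of connected graphs, of probability tending to one, such that every sequence chosen from them satisfies Assumption \ref{as:mix}, $\bar d/\nu\to1$ and $\Delta/\nu\to\rho$. It suffices to prove the conclusions for all large members of every such sequence. Indeed, if $\mathcal F_\N$ contained a counterexample for infinitely many $\N$, these graphs would form such a sequence.

Recall that $\kappa(\tau)=1-\alpha(\Delta/\bar d-1)$, where $\alpha\in(0,1)$ increases with $\tau$. If $b>b_*$, then $\rho<2$. For large $\N$, every $\tau>0$ then satisfies
\[
\kappa(\tau)\ge2-\Delta/\bar d\ge(2-\rho)/2 ,
\]
and Theorem \ref{th:mix} gives item 1.

If $b<b_*$, then $\rho>2$, $\tau_c(\Delta-2\bar d)\to1$ and $\tau_c\bar d\to1/(\rho-2)$. So $\kappa((1-\varepsilon)\tau_c)$ has a positive limit and $\kappa((1+\varepsilon)\tau_c)$ has a negative limit. Since $\kappa$ is decreasing, Theorem \ref{th:mix} gives item 2.
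\end{proof}

\end{document}
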